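# The Critical Separation for Exact Clustering with Adversarial Outliers: Normal Populations with Unknown Common Covariance in Sublinear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** An opponent inspects $k$ observations from a fixed number of $d$-dimensional normal populations with a common, unknown covariance matrix, and adds $s$ outliers. We determine, with its sharp constant, the Mahalanobis separation at which all $k$ observations can still be grouped correctly. We assume that $2\le d=o(k)$, that each cluster has at least $pk$ members, and that $s\le\rho k$, where $\rho<p$ are fixed. If $s=o(k)$ or $d/\log k\to\infty$, the critical separation is asymptotic to $\sqrt{8\log k}+2\sqrt d\,\tan(\pi s/2k)$. The procedure which attains it is affine equivariant, but not computationally efficient.

**Key Words:** Cluster analysis, outliers, exact recovery, unknown covariance matrix, affine equivariance, minimax theorem

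**AMS Subject Classification:** Primary 62H30; secondary 62F35, 62C20

## 1 Introduction

A robust clustering method has two tasks. It should keep its estimates of location and scatter under control, and it should group the regular observations correctly.

Gallegos [9] combined the minimum covariance determinant with the determinant criterion. The resulting estimator, the MCDC, selects $k$ observations and partitions them in $N$ clusters with a common covariance matrix. Its robustness is measured in [9], and by Gallegos and Ritter [10], through breakdown values, which concern the first task. We study the second task in the same normal model. How far apart must the populations be so that *some* method groups all regular observations correctly, wherever the outliers lie?

Without outliers much is known. Ndaoud [19] and Chen and Yang [4] found the sharp threshold for spherical populations. For an unknown covariance matrix, Chen and Zhang [5] obtained the optimal error exponent when $d=O(\sqrt k)$. Davis, Díaz and Wang [6] showed that the critical Mahalanobis distance is $\sqrt{8\log k}$ for two symmetric populations when $d\log k=o(k)$.

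Outliers added after inspection of the data were treated by Jana, Yang and Kulkarni [15], and in fixed dimension by Jana, Fan and Kulkarni [14]. These papers use Euclidean distances, and the guarantee in [15] requires a separation of order $\sqrt d$. The algorithms of [1] and [7] allow unknown covariance matrices, but they only bound the fraction of misclassified observations. We know of no earlier sharp threshold for exact recovery with both outliers and an unknown covariance matrix.

Theorem 2.3 gives this threshold under the assumptions stated in the abstract. It covers bounded, sublinear and linear numbers of outliers in one formula. The outliers leave the threshold unchanged if and only if
$$s=o\big(k\min\{1,\sqrt{\log k/d}\}\big).$$
Beyond this number they can imitate a shear of the covariance matrix, aimed at one regular observation, which moves that observation into another cluster.

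The sufficiency does not follow from known error bounds for robust estimators. These are of order $s/k+\sqrt{d/k}$, cf. [3], and a residual has length about $\sqrt d$. This leaves an extra term $d/\sqrt k$, which may be far larger than the threshold. We remove it by comparing two explanations of the data in a zero-sum game. A symmetry forces the value of this game to have mean zero in every dimension.

Several ingredients are borrowed. The number $\tan(\pi s/2k)$ is the familiar maximum bias of the median of slopes, cf. [18]. Hiding two distributions under one contaminated distribution is the classical way to bound the bias from below, cf. [13]. Sign correlations between linear forms underlie projection estimates [17] and regression depth [20]. Randomizing in a symmetric comparison game is the idea of maximal lotteries [8]. Contamination aimed at a single point is studied for supervised learning in [12].

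Subsections 1.1 and 1.2 contain the notation, and Section 2 states the results. Section 3 compares two explanations of the same data up to an error $o(1)$, and Section 4 refines this comparison by means of the game. Section 5 describes and analyzes the procedure. The lower bounds follow in Section 6. Section 7 treats outliers which replace regular observations.

### 1.1 General notation and results

Limits are taken as $k\to\infty$. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $f_m$ for the standard normal density on $\mathbb R^m$. For $\Sigma>0$ let $\|x\|_\Sigma=(x^T\Sigma^{-1}x)^{1/2}$. We use the following standard facts.

(a) If $F$ is an $L$-Lipschitz function of a standard normal vector, then each of the events $\pm(F-EF)\ge r$ has probability at most $e^{-r^2/2L^2}$. The expected maximum of $k$ copies of $F$ is at most $EF+L\sqrt{2\log k}$, cf. [2].

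(b) Let $F$ be a function of at most $k$ independent variables, each of which can change it by at most $2/k$. Then $P(F-EF\le-r)\le e^{-kr^2/2}$, cf. [2].

(c) Consider $m$ independent standard normal vectors in $\mathbb R^d$, where $d=o(m)$. The largest difference between the empirical and the true probability of an intersection of two halfspaces has expectation $O(\sqrt{d/m})$. The largest eigenvalue of the empirical second moment matrix tends to 1 in probability, cf. [21].

(d) Let $(X,Y)$ be normal with unit variances, *equal* means and correlation $\varrho$. Then
$$E\,\operatorname{sign}X\operatorname{sign}Y\ge\tfrac2\pi\arcsin\varrho .$$
For zero means this is Sheppard's identity. In general, the product equals $\operatorname{sign}(|X+Y|-|X-Y|)$. The sum and the difference are independent, and a common mean makes $|X+Y|$ stochastically larger.

(e) Let $K$ be continuous on the square of a compact metric space. By the minimax theorem [11],
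$$\operatorname{val}K:=\max_{\beta\ \rm random}\ \min_\alpha EK(\alpha,\beta)=\min_{\alpha\ \rm random}\ \max_\beta EK(\alpha,\beta).$$
Hence the function $(\alpha,\beta)\mapsto-K(\beta,\alpha)$ has the value $-\operatorname{val}K$. Also, $|\operatorname{val}K-\operatorname{val}K'|\le\sup|K-K'|$.

### 1.2 Preliminaries

(a) A *fit* consists of a set $C\subseteq\mathbb R^d$ of $k$ points, a partition $C_1,\dots,C_N$ of $C$, distinct vectors $\mu_1,\dots,\mu_N$, and a matrix $\Sigma>0$. Put
$$z(y,i)=\Sigma^{-1/2}(y-\mu_i),\qquad \Delta_{jl}=\|\mu_l-\mu_j\|_\Sigma,\qquad \langle F\rangle=\frac1k\sum_{i=1}^N\sum_{y\in C_i}F(y,i).$$
The vectors $z(y,i)$ with $y\in C_i$ are the *residuals*. Objects belonging to a second fit carry a prime.

(b) Let $j\ne l$ and $x\in\mathbb R^d$. Write
$$\Sigma^{-1/2}(\mu_l-\mu_j)=\Delta_{jl}\,u,\qquad z(x,j)=\xi u+\eta v,\tag{1}$$
with orthonormal $u,v$ and $\eta\ge0$. If $x$ is not the midpoint $m_{jl}=(\mu_j+\mu_l)/2$, define $\varphi=\varphi_{jl}(x)\in[-\pi/2,\pi/2]$ by
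$$\tan\varphi=\frac{\Delta_{jl}/2-\xi}{\eta}.\tag{2}$$
In the geometry of $\Sigma$, this is the angle between $x-m_{jl}$ and the hyperplane bisecting $\mu_j$ and $\mu_l$. It is positive on the side of $\mu_j$.

(c) A *form* is a function $w(y,i)=a^Ty+b_i$ on $\mathbb R^d\times\{1,\dots,N\}$. This notion does not depend on a fit. Given a fit, we can write $w=g^Tz+\gamma_i$, and we put $\|w\|^2=|g|^2+\sum_i\gamma_i^2$.

(d) In the situation (b) with $\eta>0$, let $U=u^Tz$ and $V=v^Tz$. The form $U+V\tan\varphi$ has the value $\Delta_{jl}/2$ at $(x,j)$ and the value $-\Delta_{jl}/2$ at $(x,l)$. The form $V$ has the value $\eta$ at both.

## 2 The Problem

### 2.1 A probabilistic formulation

Fix $N\ge2$ and $0<\rho<p<1/N$. The numbers $d$, $s$ and $\Delta$ may depend on $k$. **Throughout the paper we assume**
$$2\le d=o(k),\qquad 0\le s\le\rho k .$$
The *regular observations* are $k$ independent vectors, each from one of the populations $N_d(\mu_j,\Sigma)$, $1\le j\le N$. The labels, the means and $\Sigma>0$ are unknown. They are *admissible* if each label occurs at least $pk$ times and $\Delta_{jl}\ge\Delta$ for all $j\ne l$. Together with the regular observations they form the *true fit*.

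An opponent who knows the true fit adds at most $s$ points. We see only the resulting set $S$. A *procedure* assigns each point of $S$ to one of $N$ clusters or discards it. It may use $k,s,N,p$ and $\Delta$. Its *number of errors* is the number of regular observations which are discarded or wrongly assigned, minimized over the numberings of the clusters.

### 2.2 The critical separation

Let $\xi_i\sim N_1(0,1)$ and $\eta_i\ge0$ with $\eta_i^2\sim\chi^2_{d-1}$, $1\le i\le k$, be independent. Define
$$\theta=\frac{\pi s}{2k}<\frac\pi4,\qquad \Delta^\star=2\,E\max_{1\le i\le k}(\xi_i+\eta_i\tan\theta).\tag{3}$$
By 1.1(a),
$$\Delta^\star\le\frac{\sqrt{8\log k}}{\cos\theta}+2\sqrt d\tan\theta .$$
For lower bounds, evaluate (3) at the index of the largest $\xi_i$, or bound $\eta_i$ below by a single normal coordinate. This gives
$$\Delta^\star\ge(1-o(1))\sqrt{8\log k}+2E\eta_1\tan\theta,\qquad \Delta^\star\ge(1-o(1))\frac{\sqrt{8\log k}}{\cos\theta}.$$
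Since $E\eta_1\ge\sqrt{d-2}$, it follows that
$$\Delta^\star\asymp\sqrt{\log k}+\theta\sqrt d\tag{4}$$
in all cases, and that
$$\Delta^\star\sim\begin{cases}\sqrt{8\log k}+2\sqrt d\tan\theta,&\text{if } s=o(k)\text{ or }d/\log k\to\infty,\\[2pt] \sqrt{8\log k}\,/\cos\theta,&\text{if } d=o(\log k).\end{cases}$$

### 2.3 Theorem (The threshold for exact recovery)

Assume 2.1 and fix $0<\delta<1$.

(a) Let $\Delta\ge(1+\delta)\Delta^\star$. There is an affine equivariant procedure which, with probability tending to 1 uniformly over the admissible parameters, makes no error for any choice of the outliers.

(b) Let $\Delta\le(1-\delta)\Delta^\star$. For every procedure there are admissible parameters and an opponent such that it makes an error with probability at least $\frac12-o(1)$. This holds even if the means are known.

Far below the threshold, many observations are lost.

### 2.4 Theorem (The number of errors)

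Assume 2.1, and let $\Delta\to\infty$ with $\Delta=o(\theta\sqrt d)$.

(a) Fix $\delta>0$. For every procedure there are admissible parameters and an opponent such that, with probability at least $\frac12-o(1)$, it makes at least $(2-\delta)\,d\tan^2\theta/\Delta^2$ errors.

(b) Suppose in addition that $\liminf s/k>0$ and $\Delta^2/\log k\to\infty$. There is a procedure which, with probability tending to 1, makes at most $4N^2d\tan^2(2\theta)/\Delta^2$ errors for any choice of the outliers.

### 2.5 Remarks

(a) The bounds in 2.2 show that $\Delta^\star\sim\sqrt{8\log k}$ if and only if $\theta\to0$ and $\theta\sqrt d=o(\sqrt{\log k})$. This is the condition stated in the introduction. For $d\approx k/\log k$, about $\sqrt k\log k$ outliers already raise the threshold.

(b) The lower bounds apply to every method, including the MCDC. We do not claim that the MCDC attains the threshold. Efficient algorithms, and the constant when $d$ is proportional to $k$, are not treated here.

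## 3 Technical results

The statements of this section are deterministic. They hold along arbitrary sequences of fits, and therefore uniformly.

### 3.1 Definition

Put $\varepsilon=(d/k)^{1/4}$. A fit is *good* if

(i) $\#C_j\ge pk$ and $\Delta_{jl}\ge\sqrt{\log k}$ for all $j\neq l$;

(ii) in each cluster, the empirical distribution of the residuals differs from $N_d(0,I)$ by at most $\varepsilon$ on every intersection of two open or closed halfspaces;

(iii) $\langle zz^T\rangle\le2I$.

By 1.1(c), the true fit is good with probability tending to 1 if $\Delta\ge\sqrt{\log k}$. Condition (iii) implies $\langle|w|\rangle\le2\|w\|$ for every form $w$.

### 3.2 Lemma

Let $G:\mathbb R^3\to\mathbb R$ be continuous and of at most linear growth. For good fits and forms $w_1,w_2,w_3$ of bounded norm, the average of $G(w_1,w_2,w_3)$ over $C_i$ differs by $o(1)$ from its expectation under $N_d(\mu_i,\Sigma)$.

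**Proof.** It suffices to consider subsequences along which the mean and the covariance matrix of $(w_1,w_2,w_3)$ under $N_d(\mu_i,\Sigma)$ converge. By 3.1(ii) and the Cramér–Wold theorem, the empirical distribution converges weakly to the same normal law. Uniform integrability follows from 3.1(iii). □

We call two fits *neighbors* if $\#(C\cap C')\ge k-s$. Any two fits whose point sets lie in $S$ are neighbors.

### 3.3 Lemma

There is a constant $B=B(N,p,\rho)$ such that, for large $k$, any two good neighbors satisfy, after a renumbering of the clusters,
$$B^{-2}\Sigma\le\Sigma'\le B^2\Sigma,\qquad \|\mu_j-\mu_j'\|_\Sigma\le B\quad(1\le j\le N).\tag{5}$$
The number $q$ of common points with different labels is $o(k)$.

**Proof.** Let $p_0=(p-\rho)/N$. Each $C_j$ shares at least $p_0k$ points with some $C_l'$. Choose $T$ with $P(|Z|>T)\le p_0/8$. For $a\ne0$ put $\sigma^2=a^T\Sigma a$ and $\sigma'^2=a^T\Sigma'a$. Let $I$ and $I'$ be the intervals with centers $a^T\mu_j$ and $a^T\mu_l'$ and radii $T\sigma$ and $T\sigma'$.

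By 3.1(ii), the map $y\mapsto a^Ty$ sends at most $p_0k/4$ points of $C_j$ outside $I$, and at most $p_0k/4$ points of $C_l'$ outside $I'$. So it sends at least $p_0k/2$ of the shared points into $I\cap I'$. Hence the intervals meet, and $N_1(a^T\mu_l',\sigma'^2)$ gives $I$ a mass of at least $p_0/4$. This mass is at most $T\sigma/\sigma'$. Thus $\sigma'\le4T\sigma/p_0$ and, symmetrically, $\sigma\le4T\sigma'/p_0$. Moreover,
$$|a^T(\mu_j-\mu_l')|\le T(1+4T/p_0)\,\sigma .$$
Since $a$ is arbitrary, we obtain the bounds in (5) with $\mu'_l$ in place of $\mu'_j$. By 3.1(i), the map $j\mapsto l$ is injective for large $k$, and we renumber accordingly.

Finally, let $j\ne l$. The halfspace of points closer to $\mu_j$ than to $\mu_l$ in $\|\cdot\|_\Sigma$ has mass $1-o(1)$ under $N_d(\mu_j,\Sigma)$ and mass $o(1)$ under $N_d(\mu_l',\Sigma')$. By 3.1(ii), $\#(C_j\cap C_l')=o(k)$. □

Good neighbors will always be numbered as in (5). By (5), their norms on the space of forms are equivalent up to a constant. For every function $F(y,i)$ with $|F|\le1$,
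$$|\langle F\rangle-\langle F\rangle'|\le\frac{2s+2q}{k}=\frac{4\theta}\pi+\frac{2q}k.\tag{6}$$

### 3.4 Lemma

Consider two good neighbors, labels $j\ne l$, and a point $x$ with $\|x-m_{jl}\|_\Sigma\to\infty$. Then
$$\varphi_{jl}(x)+\varphi'_{lj}(x)\le2\theta+o(1).$$

**Proof.** Put $\varphi=\varphi_{jl}(x)$. Let $\tilde\varphi$ be the angle $\varphi'_{lj}(x)$ computed with $\Sigma'$ but with the unprimed means. It is determined by the vectors $x-m_{jl}$ and $\mu_l-\mu_j$. Their lengths tend to infinity, and priming the means changes them by $O(1)$. Hence $\tilde\varphi=\varphi'_{lj}(x)+o(1)$.

By continuity, we may assume that $x_1=x-\mu_j$ and $x_2=x-\mu_l$ are linearly independent. With the notation (1), let
$$a_1=\frac2{\Delta_{jl}}\Sigma^{-1/2}(u+v\tan\varphi),\qquad a_2=\frac1\eta\Sigma^{-1/2}v .$$
As linear functionals, $a_1$ takes the values $1,-1$ at $x_1,x_2$, and $a_2$ takes the values $1,1$. Under the covariance matrix $\Sigma$ they have correlation $\sin\varphi$, and they are uncorrelated with every functional $b$ vanishing at $x_1$ and $x_2$. Let $\lambda$ be the standard deviation of $a_1$ divided by that of $a_2$. Then $a_1+\lambda b$ and $a_2+b$ have correlation
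$$\frac{\sin\varphi+r}{1+r}\ge\sin\varphi,\qquad\text{where } r=\frac{b^T\Sigma b}{a_2^T\Sigma a_2}.$$

Construct $a_1',a_2',\lambda'$ in the same way from $\Sigma'$ and $\tilde\varphi$, with $j$ and $l$ exchanged. Both $a_1+a_1'$ and $a_2-a_2'$ vanish at $x_1$ and $x_2$. Since $\lambda+\lambda'>0$, there are functionals $b,b'$ vanishing there such that
$$a_1+\lambda b=-(a_1'+\lambda'b'),\qquad a_2+b=a_2'+b'.$$
Take these two functionals as the linear parts of forms $w$ and $e$. Then $(w,e)$ has correlation at least $\sin\varphi$ under $\Sigma$, and $(-w,e)$ has correlation at least $\sin\tilde\varphi$ under $\Sigma'$.

Let $\sigma_w,\sigma_e$ and $\sigma_w',\sigma_e'$ be the corresponding standard deviations. For each $i$, choose the constant terms of $w(\cdot,i)$ and $e(\cdot,i)$ so that
$$\frac{w(\mu_i,i)}{\sigma_w}=\frac{e(\mu_i,i)}{\sigma_e},\qquad -\frac{w(\mu_i',i)}{\sigma'_w}=\frac{e(\mu_i',i)}{\sigma'_e}.$$
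This linear system is nonsingular. Let $F=\operatorname{sign}w\operatorname{sign}e$. By 1.1(d) and 3.1(ii),
$$\langle F\rangle\ge\frac{2\varphi}\pi-4\varepsilon,\qquad-\langle F\rangle'\ge\frac{2\tilde\varphi}\pi-4\varepsilon .$$
Add these inequalities and use (6). □

## 4 A game for small angles

Lemma 3.4 says nothing when the angles tend to zero. In that case we need an error which is small *relative to* the angles. Let $\psi=\tanh$ and
$$h(\sigma)=E\,Z\psi(\sigma Z)=\sigma E\psi'(\sigma Z).$$
Note that $h(\sigma)$ increases to $\sqrt{2/\pi}$ as $\sigma\to\infty$.

### 4.1 Definition

Let a fit, labels $j\ne l$, and a point $x$ with $\eta>0$ be given. Let $\mathcal N^\circ$ be the space of all forms $g^Tz+\gamma_i$ with
$$g^Tv=0,\qquad g^Tu=(\gamma_l-\gamma_j)/\Delta_{jl}.$$
For $\sigma_1,\sigma_2>0$ define
$$K(\alpha,\beta)=\big\langle\psi(\sigma_1U+\alpha+\beta)\,\psi(\sigma_2V+\alpha-\beta)\big\rangle .$$
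By $\operatorname{val}K$ we mean the value when $\alpha$ and $\beta$ range over the unit ball of $\mathcal N^\circ$.

The pair $(\sigma_1,\sigma_2)$ is *dyadic* if it lies in $[1/k,k]^2$ and both $\sigma_1\Delta_{jl}/2$ and $\sigma_2\eta$ are integer powers of 2. The fit is *balanced* if
$$\operatorname{val}K\ge-4\sqrt{J\log k/k}\tag{7}$$
whenever $j\neq l$, the point $x$ is the mean of $J\ge1$ points of $C_j$, $\eta>0$, and $(\sigma_1,\sigma_2)$ is dyadic.

The dimension does not appear in (7).

### 4.2 Lemma

The true fit is balanced with probability tending to 1, uniformly in the parameters.

**Proof.** Fix $j,l$ and a set of $J$ observations with label $j$, and condition on these observations. This determines $u$, $v$, $\mathcal N^\circ$ and the $O(\log^2k)$ dyadic pairs. Fix such a pair. Let $\tilde K$ arise from $K$ by omitting the $J$ observations from the sum.

Reflect all the other residuals in the hyperplane $v^\perp$. This preserves their joint distribution. It changes the sign of $V$ and leaves $U$ and all forms in $\mathcal N^\circ$ unchanged. Since $\psi$ is odd, it turns $\tilde K(\alpha,\beta)$ into $-\tilde K(\beta,\alpha)$. By 1.1(e), $\operatorname{val}\tilde K$ has mean zero.

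A single residual changes this value by at most $2/k$. So 1.1(b) yields
$$P\big(\operatorname{val}\tilde K<-3\sqrt{J\log k/k}\,\big)\le k^{-9J/2}.$$
Moreover, $|\operatorname{val}K-\operatorname{val}\tilde K|\le J/k\le\sqrt{J\log k/k}$. The claim follows by summing over the dyadic pairs, the labels, the at most $k^J$ sets of size $J$, and $J\ge1$. □

### 4.3 Lemma

Consider good fits and points $x$ such that $\varphi=\varphi_{jl}(x)\to0$ and $\Delta_{jl}/2-\xi\to\infty$. Let $\sigma_1,\sigma_2$ stay in a compact subset of $(0,\infty)$, and assume $\operatorname{val}K\ge-o(\varphi)$. Let $\mathcal N$ be the space of forms vanishing at $(x,j)$ and $(x,l)$, and put
$$w_0=\sigma_1(U+V\tan\varphi),\qquad e_0=\sigma_2V .$$
Then, for large $k$, there is a random $\beta\in\mathcal N$ with $\|\beta\|\le2$ such that
$$E\big\langle\psi(w_0+\alpha+\beta)\,\psi(e_0+\alpha-\beta)\big\rangle\ge\big(h(\sigma_1)h(\sigma_2)-o(1)\big)\varphi\tag{8}$$
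for every sequence of forms $\alpha\in\mathcal N$ of bounded norm.

**Proof.** We first compare $\mathcal N$ with $\mathcal N^\circ$. A form $\alpha=g^Tz+\gamma_i$ belongs to $\mathcal N$ if and only if
$$g^Tu=(\gamma_l-\gamma_j)/\Delta_{jl},\qquad g^Tv=-(\gamma_j+\xi\,g^Tu)/\eta .$$
Hence $\alpha\mapsto\alpha^\circ=\alpha-(g^Tv)V$ is a linear bijection from $\mathcal N$ onto $\mathcal N^\circ$. Put $D=\Delta_{jl}/2-\xi=\eta\tan\varphi$. Since $|\xi|\le\Delta_{jl}/2+D$,
$$\|\alpha-\alpha^\circ\|\le\Big(\frac2D+\frac2{\Delta_{jl}}\Big)\tan\varphi\,\|\alpha^\circ\|=o(\varphi)\,\|\alpha^\circ\|.\tag{9}$$
Let $\beta^\circ$ be an optimal random strategy of the maximizer in the game $K$, and let $\beta\in\mathcal N$ correspond to it. Then
$$EK(\alpha^\circ,\beta^\circ)\ge-o(\varphi)\qquad\text{whenever }\|\alpha^\circ\|\le1.\tag{10}$$

We next show that $\beta^\circ$ is small. Let
$$\Psi(t)=E\psi(\sigma_1Z+t)\cdot E\psi(\sigma_2Z+t).$$
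Both factors are odd and strictly increasing. So $\Psi$ is even, vanishes at 0, and increases strictly in $|t|$. For $\alpha^\circ=g^Tz+\gamma_i$ put
$$G(\alpha^\circ)=\sum_i\frac{\#C_i}k\,E\Psi(|g|Z+\gamma_i)\ge0 .$$
Since $\#C_i\ge pk$, this quantity is bounded away from zero whenever $\|\alpha^\circ\|$ is. On bounded subsets of $\mathcal N^\circ$ we have $g^Tv=0$ and $g^Tu\to0$. Under the normal law, $U$, $V$ and $g^Tz$ are therefore asymptotically independent. Lemma 3.2 gives, uniformly on such subsets,
$$K(\alpha^\circ,0)=G(\alpha^\circ)+o(1),\qquad K(0,\beta^\circ)=-G(\beta^\circ)+o(1).\tag{11}$$
Taking $\alpha^\circ=0$ in (10), we find $EG(\beta^\circ)\to0$. Thus $\|\beta^\circ\|\to0$ in probability.

Finally, let $K_r$ arise from $K$ by replacing $U$ with $U+rV$. Since $\psi$ is bounded and Lipschitz, (9) shows that the left side of (8) equals
$$EK(\alpha^\circ,\beta^\circ)+\int_0^{\tan\varphi}E\,\partial_rK_r(\alpha^\circ,\beta^\circ)\,dr+o(\varphi).\tag{12}$$
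The derivative
$$\partial_rK_r=\big\langle\sigma_1V\,\psi'(\sigma_1U+\sigma_1rV+\alpha^\circ+\beta^\circ)\,\psi(\sigma_2V+\alpha^\circ-\beta^\circ)\big\rangle$$
is bounded in absolute value by $2\sigma_1$. By passing to subsequences, it suffices to treat two cases.

If $\|\alpha^\circ\|$ is bounded away from zero, the first term in (12) equals $G(\alpha^\circ)+o(1)$, by (11) and because $\|\beta^\circ\|\to0$ in probability. The other terms tend to zero. So (12) stays above a positive constant, and (8) holds.

If $\|\alpha^\circ\|\to0$, the first term is at least $-o(\varphi)$ by (10). By Lemma 3.2 and bounded convergence, the integrand equals $h(\sigma_1)h(\sigma_2)+o(1)$, uniformly in $r$. This gives (8) again. □

## 5 The procedure

The MCDC selects the configuration with the least determinant. We keep *every* configuration which could plausibly be the true one, and show that these configurations never contradict each other.

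### 5.1 Definition

Fix $0<\delta<1$. A fit is *typical* if it is good and balanced and, for all $j\ne l$,

(i) the mean of any $J$ residuals of $C_j$ has length at most $\sqrt{d/J}+2\sqrt{\log k}$;

(ii) $\Delta_{jl}\ge\Delta^\star$, and every $x\in C_j$ satisfies
$$\xi+\eta\tan\theta\le\big(\tfrac12-\tfrac\delta8\big)\Delta_{jl}.\tag{13}$$

### 5.2 Theorem

For all large $k$, any two typical neighbors give the same label to each of their common points.

**Proof.** Suppose that this fails for infinitely many $k$. Let $C_j\cap C_l'$ be a largest intersection with $j\ne l$. Let $J\ge1$ be its size and $x$ its mean. Then $q\le N^2J$. Put
$$\varphi=\varphi_{jl}(x),\qquad\varphi'=\varphi'_{lj}(x),\qquad\kappa=\min\{1,\sqrt{J\log k/d}\}.$$

The left side of (13) is convex in the point, so the mean $x$ satisfies (13). Consequently,
$$\Delta_{jl}/2-\xi\ge\delta\Delta_{jl}/8\to\infty,\qquad\tan\varphi\ge\tan\theta+\frac{\delta\Delta^\star}{8\eta}.$$
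By (4) and 5.1(i), $\Delta^\star/\eta$ is at least a constant multiple of $\theta+\kappa$. The same reasoning applies to the second fit. Since $\theta<\pi/4$, there is a constant $c>0$ such that
$$\varphi,\ \varphi'\ge(1+c)\theta+c\kappa.\tag{14}$$
Lemma 3.4 now gives
$$\varphi+\varphi'\le2\theta+o(1)\le\frac{\varphi+\varphi'}{1+c}+o(1).$$
Hence $\varphi,\varphi'\to0$. By (14), also $\kappa\to0$, and therefore
$$\frac Jk\le\sqrt{\frac{J\log k}k}=\kappa\sqrt{\frac dk}=o(\min\{\varphi,\varphi'\}).\tag{15}$$

Since the angles tend to zero, $\eta\sim\|x-m_{jl}\|_\Sigma$ and $\eta'\sim\|x-m'_{jl}\|_{\Sigma'}$. By (5), the ratios $\eta/\eta'$ and $\Delta_{jl}/\Delta'_{jl}$ are bounded away from zero and infinity. Fix $L$ with
$$h(L)^2\ge\frac{2}{\pi(1+c/2)}.$$
We can choose powers of two, $A$ and $H$, such that the four numbers
$$\sigma_1=\frac{2A}{\Delta_{jl}},\qquad\sigma_2=\frac H\eta,\qquad\sigma_1'=\frac{2A}{\Delta'_{jl}},\qquad\sigma_2'=\frac H{\eta'}$$
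are at least $L$ and bounded. Both pairs are dyadic. By (7) and (15), Lemma 4.3 applies to the first fit with the labels $(j,l)$ and to the second fit with the labels $(l,j)$. The space $\mathcal N$ is the same in both cases. We obtain $w_0,e_0,\beta$ and $w_0',e_0',\beta'$, and we take $\beta$ and $\beta'$ independent.

By 1.2(d), the values at $(x,j)$ and $(x,l)$ are $(A,-A)$ for $w_0$, $(-A,A)$ for $w_0'$, and $(H,H)$ for both $e_0$ and $e_0'$. Hence the forms
$$\alpha=-\beta'-\tfrac12(w_0+w_0'+e_0-e_0'),\qquad\alpha'=-\beta-\tfrac12(w_0+w_0'-e_0+e_0')$$
belong to $\mathcal N$. They are bounded in both norms. Moreover, $\alpha$ is independent of $\beta$, and $\alpha'$ is independent of $\beta'$. By construction,
$$w:=w_0+\alpha+\beta=-(w_0'+\alpha'+\beta'),\qquad e:=e_0+\alpha-\beta=e_0'+\alpha'-\beta'.$$

Let $F=\psi(w)\psi(e)$. Apply (8) to the first fit conditionally on $\beta'$, and to the second fit conditionally on $\beta$. Adding the results, we get
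$$E\big(\langle F\rangle-\langle F\rangle'\big)\ge\Big(\frac2{\pi(1+c/2)}-o(1)\Big)(\varphi+\varphi').$$
On the other hand, (6), (14) and (15) give
$$\langle F\rangle-\langle F\rangle'\le\frac{4\theta}\pi+\frac{2N^2J}k\le\Big(\frac2{\pi(1+c)}+o(1)\Big)(\varphi+\varphi').$$
Since $\varphi+\varphi'>0$, this is a contradiction. □

### 5.3 Description of the procedure

(i) Consider all typical fits whose point sets lie in $S$.

(ii) Number their clusters to match those of one of them, as in (5).

(iii) Give each point of $S$ the label which it has in any of these fits that contains it. Discard the points which lie in none.

After step (ii), corresponding means of any two of the fits are at bounded distance, while the distances $\Delta_{jl}$ tend to infinity. So any two of them are numbered as in (5), and step (iii) is well defined for large $k$ by Theorem 5.2.

A nonsingular affine map changes the residuals of a fit only by an orthogonal matrix, so it preserves typicality. The resulting partition is therefore affine equivariant. The events involved are projections of Borel sets, hence universally measurable.

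### 5.4 Proof of Theorem 2.3(a)

If the true fit is typical, the procedure makes no error, whatever the outliers are. It remains to show that this has probability tending to 1.

The true fit is good and balanced with probability tending to 1, by 3.1 and Lemma 4.2. By 1.1(a), condition 5.1(i) fails with probability at most $\sum_{J\ge1}k^Je^{-2J\log k}\to0$.

For fixed $j\ne l$, the maximum of $\xi+\eta\tan\theta$ over $C_j$ is a $\sqrt2$-Lipschitz function of the residuals. Its mean is at most $\Delta^\star/2$. The right side of (13) is at least
$$\big(\tfrac12-\tfrac\delta8\big)(1+\delta)\Delta^\star\ge\big(\tfrac12+\tfrac\delta4\big)\Delta^\star .$$
Since $\Delta^\star\to\infty$, condition 5.1(ii) holds with probability tending to 1 by 1.1(a). □

### 5.5 Proof of Theorem 2.4(b)

Choose, by measurable selection, a good fit whose point set lies in $S$, and mark it with primes. Assign each point to the nearest $\mu'_i$ in $\|\cdot\|_{\Sigma'}$. With probability tending to 1, the true fit is good, satisfies 5.1(i), and has $\xi\le2\sqrt{\log k}$ for all $j\neq l$ and $x\in C_j$.

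On this event, let $J\ge1$ points of $C_j$ be assigned to $l\ne j$, and let $x$ be their mean. Then $\varphi'_{lj}(x)\ge0$, so Lemma 3.4 gives $\varphi_{jl}(x)\le2\theta+o(1)$. Since $2\theta\le\pi\rho<\pi/2$, (2) yields
$$\Delta/2-2\sqrt{\log k}\le\big(\sqrt{d/J}+2\sqrt{\log k}\big)\tan(2\theta+o(1)).$$
Hence $J\le(4+o(1))\,d\tan^2(2\theta)/\Delta^2$. Now sum over the $N(N-1)$ pairs $(j,l)$. □

## 6 The lower bounds

Write the points of $\mathbb R^d$ as $(y,\mathbf h)\in\mathbb R\times\mathbb R^{d-1}$, and fix the means $\mu_j=((j-\frac32)\Delta,0)$. For $\mathbf r\in\mathbb R^{d-1}$ let
$$T_{\mathbf r}(y,\mathbf h)=(y+\mathbf r^T\mathbf h,\mathbf h),\qquad\Sigma_{\mathbf r}=T_{\mathbf r}T_{\mathbf r}^T .$$
These shears fix the means, so the separation is $\Delta$ for every $\Sigma_{\mathbf r}$. Conditioning on $\mathbf h$ shows that the total variation distance between $N_d(\mu_j,\Sigma_{\mathbf r})$ and $N_d(\mu_j,\Sigma_{-\mathbf r})$ is
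$$E\big(2\Phi(|\mathbf r^T\mathbf h|)-1\big)=\tfrac2\pi\arctan|\mathbf r|.\tag{16}$$
Let $P_0$ be the law of $k$ independent labeled observations with uniform labels and $\Sigma=I$.

### 6.1 Lemma

Let a random vector $\mathbf r$ with $|\mathbf r|\le1$ and two labeled samples $X^+,X^-$ of size $k$ be defined on one probability space. Assume:

(i) The laws of $T_{-\mathbf r}X^+$ and $T_{\mathbf r}X^-$ are within $o(1)$ of $P_0$ in total variation.

(ii) With probability tending to 1, the points of $X^+$ and $X^-$ differ in at most $s$ positions, at least $J$ common points have different labels, and for each $j$ at least $J$ common points have the label $j$ in both samples.

Then, for every procedure, there are admissible parameters with the above means and an opponent such that it makes at least $J/2$ errors with probability at least $\frac12-o(1)$.

**Proof.** Let $\mathbf b\sim N_{d-1}(0,k^2I)$ be independent of everything else. Apply the procedure to $S=T_{\mathbf b}(X^+\cup X^-)$. On the event in (ii), its numbers of errors with respect to the two samples add up to at least $J$. Indeed, if the two optimal numberings agree, each common point with different labels is an error for at least one sample. If they disagree at $j$, the same is true of each point with the label $j$ in both samples. So for one of the samples, say $X^+$, there are at least $J/2$ errors with probability at least $\frac12-o(1)$.

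Now $T_{\mathbf b}X^+=T_{\mathbf b+\mathbf r}(T_{-\mathbf r}X^+)$. A shift of length at most 1 changes the law of $\mathbf b$ by at most $1/k$ in total variation. By (i), the pair $(\mathbf b+\mathbf r,\,T_{-\mathbf r}X^+)$ is therefore within $o(1)$ of $N_{d-1}(0,k^2I)\otimes P_0$. Up to this error, $T_{\mathbf b}X^+$ is a regular sample with a randomly chosen covariance matrix and uniform labels.

Let the opponent draw the remaining points of $S$ from their conditional law given this pair, and add nothing if there are more than $s$ of them. The labels are admissible with probability tending to 1, because $p<1/N$. By averaging, the claim holds for some fixed covariance matrix and some admissible labels. □

### 6.2 A coupling

Let $\delta'>0$ be small. Put $\tau=\tan((1-\delta')\theta)$ if $s\ge k^{1/4}$, and $\tau=0$ otherwise.

In both proofs below we first choose $o(k)$ special points, common to the two samples, and a vector $\mathbf r$ with $|\mathbf r|\le\tau$. Each other position has the same label $j$ in both samples. These positions are filled independently from a maximal coupling of $N_d(\mu_j,\Sigma_{\mathbf r})$ and $N_d(\mu_j,\Sigma_{-\mathbf r})$.

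After the shears in 6.1(i), these other points have the law $N_d(\mu_j,I)$, independently of the special points. By (16), each position differs with probability at most $(1-\delta')s/k$, and with probability zero if $s<k^{1/4}$. By Chebyshev's inequality, with probability tending to 1, at most $s$ positions differ and each label is shared by a positive fraction of the points.

### 6.3 Proof of Theorem 2.3(b)

Replacing $\tan\theta$ with $\tau$ in (3) lowers $\Delta^\star$ by at most $2(\tan\theta-\tau)(\sqrt d+\sqrt{2\log k})$. By (4), this is $O(\delta')\Delta^\star+o(1)$. For small $\delta'$, 1.1(a) therefore shows that $\max_i(\xi_i+\tau\eta_i)\ge\Delta/2$ with probability tending to 1. Hence
$$k\,P(\xi_1+\tau\eta_1\ge\Delta/2)\to\infty.\tag{17}$$

For $\mathbf h\ne0$ put
$$\mathbf r(\mathbf h)=\min\Big\{\tau,\frac\Delta{2|\mathbf h|}\Big\}\frac{\mathbf h}{|\mathbf h|},\qquad a(\mathbf h)=\frac\Delta2-\mathbf r(\mathbf h)^T\mathbf h=\Big(\frac\Delta2-\tau|\mathbf h|\Big)_+ .$$
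Draw one special point $(y,\mathbf h)$ from the density
$$\omega^{-1}f_1(|y|+a(\mathbf h))\,f_{d-1}(\mathbf h),\qquad\omega=2\int\Phi(-a(\mathbf h))f_{d-1}(\mathbf h)\,d\mathbf h .$$
The constant $\omega$ is at least the probability in (17), so $k\omega\to\infty$. Put this point at a uniformly chosen position, with label 1 in $X^+$ and label 2 in $X^-$. Let $\mathbf r=\mathbf r(\mathbf h)$, give the other positions independent uniform labels, and fill them as in 6.2. Then 6.1(ii) holds with $J=1$.

It remains to verify 6.1(i). We have $T_{-\mathbf r}(y,\mathbf h)-\mu_1=(y+a(\mathbf h),\mathbf h)$. The density of this vector at $(t,\mathbf h)$ is
$$\omega^{-1}f_1\big(|t-a(\mathbf h)|+a(\mathbf h)\big)f_{d-1}(\mathbf h)\le\omega^{-1}f_1(t)f_{d-1}(\mathbf h).$$
So the sheared special point, with its label, has a density $\ell\le N/\omega$ with respect to the law of one observation under $P_0$. The density of $T_{-\mathbf r}X^+$ with respect to $P_0$ is the average of $\ell$ over the $k$ positions. Under $P_0$, this average has mean 1 and variance at most $N/(k\omega)\to0$.

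The same argument applies to $T_{\mathbf r}(y,\mathbf h)-\mu_2=(y-a(\mathbf h),\mathbf h)$. Lemma 6.1 now gives the claim. □

### 6.4 Proof of Theorem 2.4(a)

The assumptions imply $d\to\infty$ and, for large $k$, $s\ge k^{1/4}$. Let $J=\lfloor4(1-\delta')\tau^2d/\Delta^2\rfloor$. Then $J\to\infty$ and $J=o(d)$.

Draw uniform labels for $X^+$. The first $J$ positions with label 1 or 2 are special; they exist with probability tending to 1. Exchange the labels 1 and 2 at these positions to obtain the labels of $X^-$, which are again uniform. Fill the special positions with independent standard normal points $(y_i,\mathbf h_i)$.

Let $\epsilon_i=1$ or $-1$ according as the label in $X^+$ is 1 or 2. Let $\mathbf r$ be the shortest solution of the $J$ equations $\mathbf r^T\mathbf h_i=\epsilon_i\Delta/2$. In both $T_{-\mathbf r}X^+$ and $T_{\mathbf r}X^-$, the special points then have the residuals $(y_i,\mathbf h_i)$. Together with 6.2, this gives 6.1(i).

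If $\mathbf H$ is the matrix with rows $\mathbf h_i^T$, then
$$|\mathbf r|^2=\frac{\Delta^2}4\,\epsilon^T(\mathbf H\mathbf H^T)^{-1}\epsilon .$$
This has the law of $\Delta^2J/(4\chi^2_{d-J})$, cf. [16], Section 3.4. Hence $|\mathbf r|\le\tau$ with probability tending to 1, and conditioning on this event changes all laws by $o(1)$. So Lemma 6.1 applies. For small $\delta'$ and large $k$ we have $J/2\ge(2-\delta)d\tan^2\theta/\Delta^2$. □

## 7 Outliers which replace observations

In the breakdown analysis of [9], the outliers take the place of original observations. Suppose that the opponent replaces at most $r$ of the $k$ regular observations, and that errors are counted among the remaining ones.

### 7.1 Corollary

If $2r\le\rho k$, then Theorem 2.3 holds in this model with $s=2r$, that is, with $\theta=\pi r/k$.

**Proof.** In step 5.3(i), use all typical fits which have at least $k-r$ points in $S$. Any two of them share at least $k-2r$ points, so Theorem 5.2 applies. The true fit is among them whenever it is typical. This proves (a).

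For (b), change the set $S$ in the proof of Lemma 6.1. Instead of the union, take the common points, the points of $X^+$ at half of the differing positions, and the points of $X^-$ at the others. This set arises from either sample by at most $r$ replacements. The proof counts errors only among the common points, so it remains valid. □
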